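# Dual ascent on directed graphs without a dual function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's dual ascent algorithm for directed graphs with unreliable communications uses each convex function only through its proximal map, so it can be run with arbitrary maximal monotone operators. We ask which operators it tolerates. On every strongly connected graph with at least three nodes, the operators that are safe under all admissible schedules, in all ambient dimensions, are exactly the subdifferentials. Once the degree of asynchrony is fixed, however, cyclic monotonicity of an explicit finite order is enough. For a lazy synchronous version of the algorithm we find the exact threshold on every graph.

## 1. Introduction

Suppose that the $n\ge2$ nodes of a strongly connected directed graph $G=(V,E)$ without loops wish to find $x\in\mathbb R^m$ such that

$$0\in\sum_{i\in V}\big[T_ix+x-\bar x_i\big].\tag{1.1}$$

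Node $i$ knows the point $\bar x_i$ and the maximal monotone operator $T_i$. If $T_i=\partial f_i$ for closed convex functions $f_i$, then (1.1) is a regularized optimization problem. General $T_i$ also cover saddle point problems and variational inequalities.

For $T_i=\partial f_i$, Pang [Pan18a] solved (1.1) by adding a proximal step to the averaging algorithm of [BCS17]. The method is asynchronous, survives lost packets, and has no step size. It converges linearly for smooth $f_i$ [Pan18b]. Both proofs follow a dual objective value built from the conjugates $f_i^*$. The algorithm itself never evaluates this function, and we ask whether the function has to exist.

Other asynchronous methods for directed graphs, such as [TSS18, ZY19], assume Lipschitz gradients and small step sizes. For general monotone operators, Dykstra-like methods are known for two operators [BC08] and with central averaging [Com09], and a different splitting for rings appears in [MT21]. For linear agents on a fixed directed graph, [WCQ22] gives synchronization conditions in terms of a phase of the graph Laplacian. That phase reappears in Section 6.

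### 1.1. Contributions of this paper

We prove three results under the usual relative interior condition.

1. Suppose every operation occurs in any $K$ consecutive iterations and the node weights stay above $\epsilon$, as in [Pan18a]. Then the unchanged algorithm converges for $N$-cyclically monotone operators with $N\ge32n^2K/\sqrt\epsilon$ (Theorem 4.1). No Lipschitz continuity or strong monotonicity is needed.

2. Let $n\ge3$, and let $T$ be any maximal monotone operator that is not a subdifferential. After extra coordinates are added, $T$ and the indicator functions of two affine subspaces make the algorithm fail on some such schedule (Theorem 5.2). So the convergence theorem of [Pan18a] has a converse on each of these graphs.

3. If the nodes work in lockstep and keep at least half of their weight, then convergence is guaranteed exactly when the angles of the operators and of the Laplacian add up to at most $\pi/2$ (Theorem 6.1).

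In the convergence proofs, the dual function is replaced by Theorem 3.2. It says that an operator of angle $\theta$ is cyclically monotone of all orders, up to a universal unitary filter within $\theta$ of the identity.

## 2. Algorithm description and preliminaries

We assume throughout that

$$\textstyle\bigcap_{i\in V}\operatorname{ri}\operatorname{dom}T_i\neq\emptyset.\tag{2.1}$$

Then $\sum_iT_i$ is maximal monotone [RW98, Corollary 12.44], so (1.1) has a unique solution $x^*$.

**Algorithm 2.1.** (The algorithm of [Pan18a]) Each $\alpha\in V\cup E$ holds a weight $s_\alpha\ge0$ and a vector $y_\alpha$. Its value is $x_\alpha=y_\alpha/s_\alpha$ when $s_\alpha>0$. Node $i$ also holds a vector $z_i$. Initially $(s_i,y_i,z_i)=(1,\bar x_i,0)$ and the edges hold zero. Each iteration is one of the following operations.

- **A at node $i$.** Divide $(s_i,y_i)$ by $\operatorname{outdeg}(i)+1$, and add the result to every edge leaving $i$.
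- **B on edge $(i,j)$.** Add the pair on the edge to $(s_j,y_j)$, and reset the edge to zero.
- **C at node $i$.** Find the unique $(x,z)$ with $z\in T_ix$ and $s_ix+z=y_i+z_i$. Set $(y_i,z_i)=(s_ix,z)$.

The edge variables are implemented as differences of running sums, so a lost packet only postpones operation B. A schedule is *$(K,\epsilon)$-admissible* if each of the $2|V|+|E|$ operations occurs in any $K$ consecutive iterations and $s_i^k\ge\epsilon>0$ for all $i\in V$ and all $k$. It is *admissible* if this holds for some $K$ and $\epsilon$. The algorithm *converges* if $x_i^k\to x^*$ for all $i\in V$.

An operator $T$ is *$N$-cyclically monotone* if $\sum_{k=1}^N\langle z^k,x^k-x^{k+1}\rangle\ge0$ whenever $z^k\in Tx^k$ and $x^{N+1}=x^1$. Subdifferentials have this property for all $N$. A rotation of the plane through $\phi\in[0,\pi/2]$ has it exactly when $\phi\le\pi/N$ [Asp70].

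**Definition 2.2.** (Sectorial operators) Let $0\le\theta\le\pi/2$. A real matrix $D$ is *$\theta$-sectorial* if $\xi^*D\xi\in\{re^{\mathrm i\phi}:r\ge0,\ |\phi|\le\theta\}$ for all complex vectors $\xi$. A maximal monotone operator $T$ is *$\theta$-sectorial* if there is a sequence of $C^1$ maps $T^{(r)}:\mathbb R^m\to\mathbb R^m$, each with a bounded and everywhere $\theta$-sectorial Jacobian, such that each point of the graph of $T$ is a limit of points of the graphs of the $T^{(r)}$.

For example, the sum of a subdifferential and one such $C^1$ map is $\theta$-sectorial.

**Proposition 2.3.** (Order and angle) *A maximal monotone, $N$-cyclically monotone operator is $(\pi/N)$-sectorial.*

*Proof.* The Yosida approximation has graph $\{(x+\lambda z,z):z\in Tx\}$. It is $\lambda^{-1}$-Lipschitz and $N$-cyclically monotone. Mollifying at scale $\lambda^2$ preserves both properties and changes it by at most $\lambda$. Every Jacobian $D$ of the resulting map is $N$-cyclically monotone, which settles $N=2$. For $N\ge3$, testing on $x^k=\operatorname{Re}(e^{\pm2\pi\mathrm ik/N}\xi)$ gives $\operatorname{Re}[(1-e^{\mp2\pi\mathrm i/N})\xi^*D\xi]\ge0$. These two inequalities describe the required sector. ∎

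In the convergence proofs we use a normalization. Choose $z_i^*\in T_ix^*$ with $nx^*+\sum_iz_i^*=\sum_i\bar x_i$, and replace $x_\alpha$ and $z_i$ by $x_\alpha-x^*$ and $z_i-z_i^*$. The operations keep their form, and now

$$x^*=0,\qquad0\in T_i0,\qquad\sum_iz_i^k=-nc^k,\quad\text{where }c^k:=\frac1n\sum_\alpha y_\alpha^k.\tag{2.2}$$

The weights always sum to $n$, so $c^k$ is a convex combination of the values $x_\alpha^k$. We write $C$ and $\delta$ for positive constants that do not depend on time and may change between lines.

**Lemma 2.4.** (Agreement suffices) *Assume (2.2). If $z_i^k\in T_ip_i^k$ and $e_i^k:=p_i^k-c^k\to0$ for all $i$, then $c^k\to0$.*

*Proof.* We omit $k$. Let $P_i$ be the projection onto the span of $\operatorname{dom}T_i$. Let $\mathcal N$ be the kernel of $z\mapsto(P_1z_1,\dots,P_nz_n,\sum_iz_i)$, and put $\nu=\operatorname{dist}(z,\mathcal N)$. The vector $e$ is orthogonal to $\mathcal N$, so

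$$0\le\langle z,p\rangle=\langle z,e\rangle-n\|c\|^2\le\nu\|e\|-n\|c\|^2.\tag{2.3}$$

Take $a$ in the set (2.1). Apply monotonicity between $p_i$ and the points $a\pm\delta b\in\operatorname{dom}T_i$, where $b$ runs over an orthonormal basis of the range of $P_i$. This gives

$$\delta\|P_iz_i\|\le\langle z_i,p_i-a\rangle+C(1+\|p_i\|).$$

Since $\nu\le C(\sum_i\|P_iz_i\|+\|c\|)$, summing over $i$ and using (2.3) gives

$$\delta\nu+n\|c\|^2\le\nu\|e\|+C(1+\|c\|).$$

As $e\to0$, the sequence $\nu$ is bounded. Then (2.3) shows that $c\to0$. ∎

## 3. A substitute for the dual function

For a sequence indexed by $\mathbb Z$, write $(\nabla z)^k=z^k-z^{k-1}$ and $\hat z(\omega)=\sum_kz^ke^{-\mathrm ik\omega}$. If $z^k\in\partial f(x^k)$, then $\langle(\nabla z)^k,x^k\rangle\ge f^*(z^k)-f^*(z^{k-1})$, and the right side telescopes. We look for a similar inequality when there is no $f$.

Fix $\theta\in(0,\pi/2)$ and put $q=\theta/\pi$. For $0\le\omega\le2\pi$, define

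$$\beta(\omega)=\int_0^{\pi/2}\frac{\tan^qu}{\sin u}\,e^{\mathrm i(1-\omega/\pi)u}\,du,\qquad\psi(\omega)=2\arg\beta(\omega).$$

The function $\beta$ is smooth, $\operatorname{Re}\beta>0$, and $\beta(2\pi-\omega)=\overline{\beta(\omega)}$. Hence $\widehat{Ux}=e^{\mathrm i\psi}\hat x$ defines a unitary operator $U$ on real square summable sequences.

**Lemma 3.1.** (The phase) *We have $\psi(0)=\theta$, and $0\le\psi(\omega)\le\min\{\pi-\omega,\ \theta-\delta\omega\}$ on $[0,\pi]$.*

*Proof.* The formula $\int_0^{\pi/2}\tan^pu\,du=\pi/(2\cos(\pi p/2))$ for $|p|<1$ gives $\beta(0)=\frac\pi2[\csc(\theta/2)+\mathrm i\sec(\theta/2)]$. Its argument is $\theta/2$.

On $[0,\pi]$, the integrand of $\beta$ has argument in $[0,(\pi-\omega)/2]$. Also, $\operatorname{Re}\beta$ is nondecreasing there, and $\operatorname{Im}\beta$ has a strictly negative derivative. So $\psi'<0$ on this compact interval. ∎

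**Theorem 3.2.** (Filtered cyclic monotonicity) *Let $T$ be $C^1$ with a bounded $\theta$-sectorial Jacobian, and let $T0=0$. If $x\in\ell^2(\mathbb Z;\mathbb R^m)$ and $z^k=Tx^k$, then $\langle\nabla z,Ux\rangle\ge0$.*

*Proof.* Let $a_j\in\mathbb R^m$ be a finitely supported sequence with sum zero. The map $\zeta\mapsto\tan\pi\zeta$ preserves the upper half-plane. Using the principal power there, put

$$F(\zeta)=(\tan\pi\zeta)^q\sum_j\frac{a_j}{\zeta-j}.$$

Since $q<1/2$ and $\sum_ja_j=0$,

$$\|F(\zeta)\|\le C(1+|\zeta|)^{-2}\operatorname{dist}(\operatorname{Re}\zeta,\tfrac12\mathbb Z)^{q-1}.\tag{3.1}$$

The singularities of $F$ are integrable, so it has a primitive $\Phi$ that is continuous on the closed half-plane and vanishes at infinity. Let $X=\operatorname{Im}(e^{-\mathrm i\theta}\Phi)$ and $Y=\operatorname{Im}\Phi$.

Write $e^{-\mathrm i\theta}F=v_1+\mathrm iv_2$, and let $D$ be the Jacobian of $T$ at $X$. By the Cauchy–Riemann equations, the exterior derivative of the form $\langle T(X),dY\rangle$ has density

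$$\cos\theta\,\big(\langle Dv_2,v_1\rangle-\langle Dv_1,v_2\rangle\big)-\sin\theta\,\big(\langle Dv_1,v_1\rangle+\langle Dv_2,v_2\rangle\big).$$

This is nonpositive because $D$ is $\theta$-sectorial. Apply Green's theorem on $[-R,R]\times[\eta,R]$ with $R\in\mathbb Z+\frac14$. Letting $\eta\to0$ and then $R\to\infty$, as (3.1) allows, we get

$$\int_{\mathbb R}\langle T(X),dY\rangle\le0.\tag{3.2}$$

On $(k-\frac12,k)$, the vector $e^{-\mathrm i\theta}F$ is real, so $X$ is constant there. On $(k,k+\frac12)$, the vector $F$ is real, so $Y$ is constant there. Put $x^k=X(k)$ and $w^k=Y(k-1)$. Then (3.2) reads

$$\sum_k\langle Tx^k,w^{k+1}-w^k\rangle\le0.\tag{3.3}$$

We now identify $w$. With $b_k=\int_0^{1/2}\tan^q(\pi t)\,(k+t)^{-1}dt$, integration over the two kinds of intervals gives

$$x^{k+1}-x^k=-\sin\theta\sum_jb_{k-j}a_j,\qquad w^{k+1}-w^k=-\sin\theta\sum_jb_{j-k}a_j.$$

The sequence $k\mapsto(k+t)^{-1}$ has transform $\pi e^{\mathrm it(\omega-\pi)}/\sin\pi t$ on $(0,2\pi)$, so $\hat b=\bar\beta$. Since $x^k$ and $w^k$ vanish at infinity, it follows that

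$$\hat x=\bar\beta g,\qquad\hat w=\beta g,\qquad\text{where }g=-\sin\theta\,\frac{\hat a}{e^{\mathrm i\omega}-1}.$$

Thus $x\in\ell^2$ and $w=Ux$. Summing (3.3) by parts proves the theorem for this $x$.

Any trigonometric polynomial with coefficients in $\mathbb R^m$ can occur as $g$, and $\beta$ and $1/\beta$ are bounded. So these sequences $x$ are dense in $\ell^2$. As $T$ is Lipschitz, the inequality extends to all of $\ell^2$. ∎

**Remark 3.3.** (Related ideas) Theorem 3.2 is a multiplier inequality in the spirit of [ZF68]. The classical multipliers require the nonlinearity to be a gradient [SK00]. Phase shifts for nonlinear systems are developed in [CZC+20]. Proving a nonlocal inequality by harmonic extension is familiar from the Stroock–Varopoulos inequality [PQRV12]. The mixed boundary conditions on $X$ are those of a Hall plate [Wic54].

The filter $U$ looks into the future, so we need a version for finite sequences.

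**Proposition 3.4.** (Finite horizon) *Let $x^0,\dots,x^t\in\mathbb R^m$, and put $x^k=0$ for $k<0$. There is a unique $\tilde x\in\ell^2$ that agrees with $x$ for $k\le t$ and for which $w=U\tilde x$ vanishes for $k>t$. The map $U_t:x\mapsto w$ is linear and has the following properties.*

1. *If $T$ is $\theta$-sectorial, $0\in T0$, $z^k\in Tx^k$ for $0\le k\le t$, and $z^{-1}=0$, then $\sum_{k=0}^t\langle(\nabla z)^k,w^k\rangle\ge0$.*
2. *If $\theta\le\pi/3$, then $\|w-x\|\le\theta\|x\|$, with norms taken over $k\le t$.*

*Proof.* By Lemma 3.1, $\langle U^*w,w\rangle\ge\cos\theta\,\|w\|^2$. So the compression of $U^*$ to sequences supported on $k\le t$ is invertible. Its inverse is $U_t$, and $\tilde x=U^*w$.

For smooth $T$, part (1) is Theorem 3.2 applied to $\tilde x$. In general, approximate $(0,0)$ and the finitely many points $(x^k,z^k)$ on the graph of $T^{(r)}$. Translate the approximation of $(0,0)$ to the origin, and pass to the limit.

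For part (2), use $\langle x,w\rangle\ge\cos\theta\,\|w\|^2$ and $\|w\|=\|\tilde x\|\ge\|x\|$ to get

$$\|w-x\|^2\le(1-2\cos\theta)\|w\|^2+\|x\|^2\le(2-2\cos\theta)\|x\|^2\le\theta^2\|x\|^2.\qquad∎$$

## 4. Convergence analysis

**Theorem 4.1.** (Asynchronous convergence) *Suppose the schedule is $(K,\epsilon)$-admissible and every $T_i$ is $\theta$-sectorial with*

$$\theta=\frac{\sqrt\epsilon}{10n^2K}.$$

*Then Algorithm 2.1 converges. In particular, it converges if every $T_i$ is $N$-cyclically monotone with $N\ge32n^2K/\sqrt\epsilon$. If the $T_i$ are also single-valued and Lipschitz on $\mathbb R^m$, then the convergence is linear.*

*Proof.* Assume (2.2). Put $R=2nK$, and shift the iteration count so that the initial state has index $-R$. For $k\ge0$, let $p_i^k$ be the value produced by the latest operation C at node $i$. Then $z_i^k\in T_ip_i^k$.

*Step 1: An energy identity.* In iteration $k$, weight passes in pieces from locations $\alpha$ at time $k-1$ to locations $\alpha'$ at time $k$. Positive weight that stays at a location also counts as a piece. Operation A sends along each edge as much weight as the node keeps, so every piece has weight at least $\epsilon$. Define

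$$d_k=\sum_{\text{pieces}}(\text{weight})\,\|x_{\alpha'}^k-x_\alpha^{k-1}\|^2,\qquad D_t=\sum_{-R<k\le t}d_k,\qquad Q_k=\sum_\alpha s_\alpha^k\|x_\alpha^k\|^2.$$

Expanding the old values around the new ones gives, for $k\ge1$,

$$Q_{k-1}-Q_k=d_k+2\langle z^k-z^{k-1},p^k\rangle,\qquad\|z^k-z^{k-1}\|^2\le nd_k.\tag{4.1}$$

*Step 2: A bound on disagreement.* A *trail* is a sequence of locations at consecutive times that are joined by pieces. Along a trail, the value changes by at most $\sqrt{d_k/\epsilon}$ in iteration $k$.

A trail can wait at any node, and it can cross any edge within $2K$ iterations. An edge that is nonempty at time $k$ is reached by a trail from its tail node at time $k-K$. So trails from node 1 at time $k-R$ reach every nonempty location at time $k$, and every node at every time in $[k-K,k]$. Consequently all $x_\alpha^k$, all $p_i^k$ and $c^k$ lie within

$$\eta_k:=\epsilon^{-1/2}\sum_{k-R<l\le k}\sqrt{d_l}$$

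of $x_1^{k-R}$. With $e_i^k=p_i^k-c^k$, the Cauchy–Schwarz inequality gives

$$\sum_{k=0}^t\|e^k\|^2\le4n\sum_{k=0}^t\eta_k^2\le\frac{16n^3K^2}{\epsilon}D_t.\tag{4.2}$$

*Step 3: The sums $D_t$ are bounded.* In this step, regard $p,z,c,e$ as zero for $k<0$, and take inner products over $0\le k\le t$. Proposition 3.4(1), summed over the nodes, and (2.2) give

$$0\le\langle\nabla z,U_tp\rangle=\langle\nabla z,p\rangle+\langle\nabla z,(U_t-I)e\rangle-n\langle\nabla c,(U_t-I)c\rangle.\tag{4.3}$$

Put $C_0=\langle z^0,p^0\rangle+\frac12Q_0+\frac12D_0$. By (4.1) and $Q_t\ge n\|c^t\|^2$, the first term is at most

$$C_0-\tfrac12D_t-\tfrac n2\|c^t\|^2.$$

By Proposition 3.4(2), (4.1) and (4.2), the second term is at most

$$\theta\,(\|z^0\|^2+nD_t)^{1/2}\,(16n^3K^2D_t/\epsilon)^{1/2}\le\tfrac25(D_t+\|z^0\|^2).$$

For the third term, the bounds $0\le\psi\le\pi-\omega$ on $[0,\pi]$ imply

$$\operatorname{Re}\big[(1-e^{-\mathrm i\omega})e^{-\mathrm i\psi}\big]=2\sin\tfrac\omega2\,\sin(\tfrac\omega2+\psi)\ge\tfrac12|1-e^{-\mathrm i\omega}|^2.$$

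Parseval's identity for the extension $\tilde c$ then gives

$$\langle\nabla c,U_tc\rangle\ge\tfrac12\sum_{k=0}^t\|(\nabla c)^k\|^2=\langle\nabla c,c\rangle-\tfrac12\|c^t\|^2.$$

So the third term, including its sign, is at most $\frac n2\|c^t\|^2$. Adding the three bounds in (4.3), we obtain

$$D_t\le10C_0+4\|z^0\|^2.\tag{4.4}$$

Thus $\eta_k\to0$. Lemma 2.4 gives $c^k\to0$, and hence $x_i^k\to0$. The statement about $N$ follows from Proposition 2.3.

*Step 4: The linear rate.* Let $\sigma_k^2=Q_k+\|z^k\|^2$. Since $0\in T_i0$, one operation increases $\sigma_k$ by at most a constant factor. So (4.4) gives $D_t\le C\sigma_{-R}^2$.

If the $T_i$ are Lipschitz, then $\|z^k\|\le C(\|c^k\|+\eta_k)$. Together with (2.3), this gives $\|c^k\|\le C\eta_k$ and then $\sigma_k\le C\eta_k$. By (4.2), $\sum_{k\ge-R}\sigma_k^2\le C\sigma_{-R}^2$. The argument can be started at any iteration with the same constant, so the tails of $\sum_k\sigma_k^2$ decrease geometrically. ∎

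## 5. A converse to the convergence result

We show that the dependence on the schedule in Theorem 4.1 cannot be removed for any operator other than a subdifferential. The first step is to find a closed curve that always goes downhill. In consumer theory such curves are called Ville cycles [HR79].

**Lemma 5.1.** (A descending loop) *Let $T$ be maximal monotone on $\mathbb R^d$ and not a subdifferential. Put $J=(I+T/n)^{-1}$. Then there are $x^\circ\in\operatorname{ri}\operatorname{dom}T$ and a parametrized ellipse $u(\cdot)$ such that $\langle\dot u(t),Ju(t)-x^\circ\rangle<0$ for all $t$.*

*Proof.* The map $J$ is firmly nonexpansive. If its Jacobian were symmetric almost everywhere, then $J$ would be a nonexpansive gradient of a convex function. Such maps are proximal maps [Mor65], so $T$ would be a subdifferential. Hence $J$ has a nonsymmetric Jacobian $P$ at some point $u^\circ$.

Write $P=P_s+P_a$ for the symmetric and skew parts. Since $\|2P-I\|\le1$, both $\|Pv\|^2$ and $\|P^Tv\|^2$ are at most $\langle v,P_sv\rangle$. So $\langle v,P_sv\rangle=0$ forces $P_av=0$. Therefore $P_s$ is positive definite on any plane on which the skew form is nonzero.

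Choose a $P_s$-orthonormal basis $a,b$ of such a plane, ordered so that $\langle b,P_aa\rangle<0$. For $u(t)=u^\circ+r(a\cos t+b\sin t)$ we have, uniformly in $t$,

$$\langle\dot u(t),Ju(t)-Ju^\circ\rangle=r^2\langle b,P_aa\rangle+o(r^2).$$

Fix a small $r$. The strict inequality survives if $Ju^\circ$ is replaced by a nearby point. Such a point can be taken in $\operatorname{ri}\operatorname{dom}T$, which is dense in $\operatorname{dom}T$ [RW98, Theorem 12.41]. ∎

For $m\ge d$, let $T^{[m]}$ be the operator on $\mathbb R^m$ with domain $\operatorname{dom}T\times\{0\}$ and values $T^{[m]}(x,0)=Tx\times\mathbb R^{m-d}$. For $T=\partial f$, this amounts to extending $f$ by $+\infty$.

**Theorem 5.2.** (Characterization of subdifferentials) *Let $G$ be any strongly connected graph with $n\ge3$, and let $T$ be maximal monotone on $\mathbb R^d$. The following are equivalent.*

1. *$T$ is the subdifferential of a closed proper convex function.*
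2. *For all $m\ge d$, Algorithm 2.1 converges for all data and all admissible schedules whenever $T_1=T^{[m]}$, the other $T_i$ are subdifferentials, and (2.1) holds.*

*If (1) fails, then (2) fails with indicator functions of affine subspaces at two nodes and zero functions at the remaining nodes.*

*Proof.* Theorem 4.1 shows that (1) implies (2). Suppose (1) fails. Apply Lemma 5.1, and translate so that $x^\circ=0$.

*Step 1: A set in which we can stay.* Use affine coordinates in which the ellipse is the unit circle of the first coordinate plane. In these coordinates, let $\Psi$ be the squared distance to the circle, and let $v$ be the rotation field minus the gradient of $\Psi$. Then $v=\dot u$ on the ellipse, and $d\Psi(v)=-4\Psi$ near it. Choose a small $\delta$ such that $\langle v(u),Ju\rangle<0$ on the compact tube $\mathcal T=\{\Psi\le\delta\}$. In particular,

$$\kappa:=\tfrac12\min_{u\in\mathcal T}\|Ju\|>0.$$

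For $u\in\mathcal T$, the vector $b=v(u)/|\langle v(u),Ju\rangle|^{1/2}$ satisfies $-bb^TJu=v(u)$. By compactness there are $b_1,\dots,b_M$ such that $\min_jd\Psi_u(-b_jb_j^TJu)$ is bounded above by a negative constant on $\{\delta/2\le\Psi\le\delta\}$. We add vectors so that the $b_j$ span $\mathbb R^d$.

By Taylor's theorem there is $\eta>0$ with the following property. For each $u\in\mathcal T$ there is $j=j(u)$ such that

$$u-hb_jb_j^TJu+e\in\mathcal T\qquad\text{whenever }0<h\le\eta\text{ and }\|e\|\le\eta h.\tag{5.1}$$

*Step 2: Two subspaces produce all these steps.* We separate time scales as in the constructions of divergent products of projections in [KM14, KP17]. Let $1/\tau$ be a large integer, and put

$$h_l=\tau^{M+1-l},\qquad\lambda_l=\tau^{3l},\qquad r_l=\tau^{-3l-1}\qquad(1\le l\le M).$$

Let $m=d+2M$, and let $X_1\subset X_2$ be the spans of the first $d$ and the first $d+M$ coordinate vectors. Write $P_i$ for the projection onto $X_i$.

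Choose orthonormal $e_1,\dots,e_M\in X_2$ with $P_1e_l=\sqrt{h_l}\,b_l$. To do so, append to the vectors $\sqrt{h_l}\,b_l$ the columns of $(I-\Gamma)^{1/2}$, where $\Gamma$ is their Gram matrix. Let $e_1',\dots,e_M'$ be an orthonormal basis of $X_2^\perp$. Let $X_3$ be the orthogonal complement of the vectors $\sqrt{\lambda_l}\,e_l+\sqrt{1-\lambda_l}\,e_l'$.

On $X_2$ we have $P_2P_3=I-\sum_l\lambda_le_le_l^T$. So for $x\in X_1$,

$$P_1(P_2P_3)^{r_j}x=x-\sum_lh_l\big[1-(1-\lambda_l)^{r_j}\big]b_lb_l^Tx.$$

The coefficient with $l<j$ is at most $h_l\le\tau h_j$. The coefficient with $l>j$ is at most $h_lr_j\lambda_l\le\tau h_j$. Also $(1-\lambda_j)^{r_j}\le\tau$. Hence we can fix $\tau\le\eta$ so that, for all $j$ and all $u\in\mathcal T$,

$$\big\|P_1(P_2P_3)^{r_j}Ju-(I-h_jb_jb_j^T)Ju\big\|\le\tfrac12\eta h_j.\tag{5.2}$$

Let $T_1=T^{[m]}$, let $T_2$ and $T_3$ be the normal cone operators of $X_2$ and $X_3$, and let all other $T_i$ be zero. Then (2.1) holds. Since the $b_j$ span $\mathbb R^d$, we have $X_1\cap X_3=\{0\}$. So the solution of (1.1) is $0$ for all data.

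*Step 3: The schedule.* A *round* consists of operation A at every node followed by operation B on every edge. We communicate only in complete rounds. A round multiplies the node variables $s$ and $y$ by a fixed primitive column stochastic matrix. So the weights after successive rounds converge to a positive vector $\mu$, and the node weights stay above some $\epsilon>0$ depending only on $G$.

Put

$$c=\frac1n\sum_iy_i,\qquad\zeta=\frac1nP_1z_1,\qquad u=P_1c+\zeta.$$

Among the dual variables, only $\zeta$ affects later primal values. We therefore regard $(s,y,\zeta)$ as the state between rounds.

Let *ideal mixing* be the limit of many rounds. It sets $s=\mu$ and $x_i=c$ for all $i$. An *ideal visit* to node $i$ is ideal mixing followed by operation C at $i$. Put $\gamma_i=\mu_i/n\in(0,1)$.

- For $i=2,3$, an ideal visit fixes $\zeta$ and replaces $c$ by $(1-\gamma_i)c+\gamma_iP_ic$. Repeated visits converge to the map $c\mapsto P_ic$.
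- For $i=1$, an ideal visit fixes $u$ and multiplies $(I-P_1)c$ by $1-\gamma_1$. The new $\zeta^+$ is determined by $\gamma_1x+\zeta^+=\gamma_1u+(1-\gamma_1)\zeta$ and $n\zeta^+\in Tx$. This map of $\zeta$ is a $(1-\gamma_1)$-contraction with fixed point $u-Ju$. Repeated visits converge to the map $(c,\zeta)\mapsto(Ju,u-Ju)$.

Call these limiting maps $[i]$. *Ideal block $j$* consists of $[1]$, then $r_j$ repetitions of $[3]$ followed by $[2]$, then $[1]$, then operation C at the nodes outside $\{1,2,3\}$, and finally ideal mixing. It replaces $u$ by

$$u^+=u-Ju+P_1(P_2P_3)^{r_j}Ju,\tag{5.3}$$

and leaves every node with the value $Ju^+$.

Let $\mathcal S$ be the compact set of states in which $s$ lies in the closure of the sequence of weight vectors between rounds, $u\in\mathcal T$, and $\|x_i-Ju\|\le\kappa$ for all $i$. The operations are continuous, and all the limits above are uniform on compact sets. So we can replace each $[i]$ by finitely many visits, and then each ideal mixing by finitely many rounds, with arbitrarily small error on $\mathcal S$. Do this so that the new $u$ differs from (5.3) by at most $\eta h_1/2$, and all new values are within $\kappa$ of $J$ applied to the new $u$. By (5.1)–(5.3), the finite block $j(u)$ takes a state of $\mathcal S$ into $\mathcal S$.

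Choose $u\in\mathcal T$. Put $\bar x_1=Ju+n(u-Ju)$, and $\bar x_i=Ju$ for $i\ne1$. One operation C at node 1 leads into $\mathcal S$. From then on, always run block $j(u)$ for the current $u$. There are finitely many blocks and each contains every operation, so this schedule is admissible. After every block, $\|x_i\|\ge\kappa$ for all $i$, while the solution is $0$. ∎

**Remark 5.3.** (No order works for all schedules) Take $T$ to be the rotation through $\pi/N$. Then $T^{[m]}$ is $N$-cyclically monotone. So on each graph with $n\ge3$, the order required in Theorem 4.1 must tend to infinity with $K$, even for a fixed sufficiently small $\epsilon$.

## 6. The exact threshold in the synchronous case

Let $W$ be column stochastic, with $W_{ji}>0$ for $i\ne j$ exactly when $(i,j)\in E$. Assume that $W_{ii}\ge\frac12$ for all $i$. At each step, every node performs operation C, and node $i$ then sends the fraction $W_{ji}$ of $(s_i,y_i)$ to node $j$. With $S_k=\operatorname{diag}(W^k\mathbf1)$ and $u^0=\bar x$, this is

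$$S_kx^k+z^k=u^k,\qquad z_i^k\in T_ix_i^k,\qquad u^{k+1}=WS_kx^k+z^k.\tag{6.1}$$

Here $n\times n$ matrices act on the node index. The scheme is a composition of operation C with the splitting and combining operations D and E of [Pan18a]. On a directed cycle with $W_{ii}=\frac12$, it is Algorithm 2.1 run in lockstep.

The matrices $S_k$ converge to a positive diagonal matrix $S=\operatorname{diag}(\mu)$, with $\|S_k-S\|\le C\rho^k$ for some $\rho<1$. Put $L=S-WS$. Then $L\mathbf1=L^T\mathbf1=0$, and $L+L^T$ is positive definite on $\mathbf1^\perp$. Let $\varphi<\pi/2$ be the least angle for which $L$ is sectorial.

The matrix $2WS-S$ is nonnegative, and its row and column sums are $\mu$. So the Cauchy–Schwarz inequality gives

$$|\xi^*(2WS-S)\xi|\le\xi^*S\xi\qquad\text{for all complex }\xi.\tag{6.2}$$

**Theorem 6.1.** (Exact angle) *Let $0\le\theta\le\pi/2$. The scheme (6.1) converges for all $m$, all data and all $\theta$-sectorial operators satisfying (2.1) if and only if*

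$$\theta+\varphi\le\frac\pi2.$$

*For $N$-cyclically monotone operators, the same statement holds with $\theta=\pi/N$.*

*Proof of sufficiency.* Assume (2.2), so that the components of each $u^k$ sum to zero.

**Case 1: $\varphi=0$.** Then $L$ is symmetric, and $L\preceq S$ by (6.2). Let $\Lambda_k=\langle L^+u^k,u^k\rangle$, where $L^+$ is the pseudoinverse. We have

$$u^{k+1}=u^k-Lx^k-(I-W)(S_k-S)x^k.$$

Monotonicity gives $\langle u^k,x^k\rangle\ge\langle S_kx^k,x^k\rangle$, and hence $\|x^k\|^2\le C\Lambda_k$. Expanding $\Lambda_{k+1}$ yields

$$\Lambda_{k+1}\le(1+C\rho^k)\Lambda_k-\langle Sx^k,x^k\rangle.$$

Thus $x^k\to0$.

**Case 2: $\varphi>0$.** We may take $\theta=\pi/2-\varphi\in(0,\pi/2)$. For $0\le\omega\le\pi$, define

$$g_\omega(\xi)=\operatorname{Re}\big[e^{-\mathrm i\psi(\omega)}\xi^*(S-e^{-\mathrm i\omega}WS)\xi\big].$$

**Claim 6.2.** *We have $g_\omega(\xi)\ge\delta\omega\|\xi\|^2$ and $g_0(\xi)\le Cg_\omega(\xi)$.*

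Normalize $\xi^*S\xi=1$, and put $a=\xi^*WS\xi$ and $\chi=\psi+\omega\in(0,\pi]$. Then $g_\omega(\xi)=\cos\psi-\operatorname{Re}(ae^{-\mathrm i\chi})$. Since $L$ is $(\pi/2-\theta)$-sectorial,

$$\operatorname{Re}(ae^{-\mathrm i\chi'})\le\cos\chi'\qquad\text{for }0\le\chi'\le\theta.\tag{6.3}$$

Suppose $\chi>\theta$. By (6.2), $a=|a|e^{\mathrm i\phi}$ with $|\phi|\le\pi/2$ and $|a|\le\cos\phi$. If $|\phi|\ge\theta$, then $|a|\le\cos\theta$. Otherwise $0<\theta-\phi<\chi-\phi<3\pi/2$, so $\cos(\chi-\phi)\le\max\{0,\cos(\theta-\phi)\}$. In both cases, using (6.3) in the second, we get $\operatorname{Re}(ae^{-\mathrm i\chi})\le\cos\theta$. So for every $\omega$,

$$g_\omega(\xi)\ge\cos\psi-\cos\min\{\theta,\chi\}.$$

By Lemma 3.1, $\min\{\theta,\chi\}$ exceeds $\psi$ by at least $\delta\omega$ and is bounded away from zero. This proves the first assertion. The second follows from the first and $|g_\omega(\xi)-g_0(\xi)|\le C\omega\|\xi\|^2$. △

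Fix $t$, and apply Proposition 3.4 at each node to obtain $\tilde x$ and $w$. By Parseval's identity,

$$\mathcal Q_t:=\sum_{k=0}^t\langle Sx^k,w^k-W^Tw^{k+1}\rangle=\frac1\pi\int_0^\pi g_\omega\big(\hat{\tilde x}(\omega)\big)\,d\omega.$$

Claim 6.2 and the identity $\sum_{h\ne0}|e^{\mathrm ih\omega}-1|^2/h^2=\omega(2\pi-\omega)$ give

$$\|\nabla w\|^2=\|\nabla\tilde x\|^2\le\sum_{j\ne k}\frac{\|\tilde x^j-\tilde x^k\|^2}{(j-k)^2}\le C\mathcal Q_t.\tag{6.4}$$

We need one more estimate. Write $g_0(\xi)=\xi^*H\xi$, where $H=\frac12(e^{-\mathrm i\theta}L+e^{\mathrm i\theta}L^T)\succeq0$. Consider the sequence

$$r=\cos\theta\,(L+L^T)w-\big((\cos2\theta)L+L^T\big)\tilde x.$$

On $(0,\pi)$ its transform is $(2\mathrm i\sin\theta\,H+O(\omega))\hat{\tilde x}$. Since $\|H\xi\|^2\le Cg_0(\xi)$, Claim 6.2 gives $\|r\|^2\le C\mathcal Q_t$.

Both matrices in the definition of $r$ annihilate $\mathbf1$ and have positive definite symmetric part on $\mathbf1^\perp$. Let $\Pi$ be the projection onto $\mathbf1^\perp$. Since $w^k=0$ for $k>t$, we conclude that

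$$\|\Pi w^k\|\le C\big(\|x^k\|+\sqrt{\mathcal Q_t}\big)\quad(0\le k\le t),\qquad\sum_{k>t}\|\Pi\tilde x^k\|^2\le C\mathcal Q_t.\tag{6.5}$$

Now substitute (6.1) into Proposition 3.4(1) and sum over the nodes. This gives

$$\mathcal Q_t\le\langle u^0,w^0\rangle-\sum_{k=0}^t\langle(S_k-S)x^k,w^k-W^Tw^{k+1}\rangle.$$

We have $u^0=\Pi u^0$ and $w^k-W^Tw^{k+1}=(I-W^T)\Pi w^k-W^T(\nabla w)^{k+1}$. So (6.4) and (6.5) yield

$$\mathcal Q_t\le C\big(1+\sqrt{\mathcal Q_t}\big)+C\sum_{k=0}^t\rho^k\|x^k\|\big(\|x^k\|+\sqrt{\mathcal Q_t}\big).$$

By (6.4), $\|x^k\|^2\le C(k+1)\mathcal Q_t$ for $k\le t$. Hence the terms beyond some fixed index $k_0$ contribute at most $\mathcal Q_t/2$. The remaining terms contribute at most $C(1+\sqrt{\mathcal Q_t})$. Therefore $\sup_t\mathcal Q_t<\infty$, and (6.4) shows that $(\nabla x)^k\to0$.

For $1\le a,b\le R$ we have

$$\|\Pi x^t\|\le\|x^t-x^{t-a}\|+\|x^{t-a}-\tilde x^{t+b}\|+\|\Pi\tilde x^{t+b}\|.$$

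Square this, and average with weights $(a+b)^{-2}$, whose sum is of order $\log R$. By (6.4) and (6.5), for $R\ge2$,

$$\|\Pi x^t\|^2\le3\max_{1\le a\le R}\|x^t-x^{t-a}\|^2+\frac C{\log R}.$$

Letting $t\to\infty$ and then $R\to\infty$ gives $\Pi x^t\to0$. Lemma 2.4 now gives $x^t\to0$. The $N$-cyclically monotone case follows from Proposition 2.3. ∎

*Proof of necessity.* Suppose $\theta+\varphi>\pi/2$. We construct linear operators on $\mathbb C^2=\mathbb R^4$.

Choose $\xi\in\mathbb C^n$ with $\xi^*L\xi=ne^{-\mathrm i\varphi}$. The numbers $e^{-\mathrm i\varphi}-\bar\xi_i(L\xi)_i$ sum to zero, so they are the components of $Lg$ for some $g\in\mathbb C^n$. For $X_i=(\xi_i,\tau^{-1}+\tau g_i)\in\mathbb C^2$, we then have

$$X_i^*(LX)_i=e^{-\mathrm i\varphi}+O(\tau^2)\qquad\text{for every }i.$$

Choose $\gamma\in(0,\pi/2)$ with $\pi-\varphi-\gamma<\theta$, and put $Z_i=-e^{-\mathrm i\gamma}(LX)_i-h\mu_iX_i$. For a small fixed $\tau>0$ and all small $h\ge0$, the angle $\phi_i=\arg X_i^*Z_i$ lies in $(0,\theta)$. For $h>0$, define

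$$T_i=h^{-1}e^{\mathrm i\phi_i}H_i,\qquad H_i=I-\frac{X_iX_i^*}{\|X_i\|^2}+\frac{Z_iZ_i^*}{|X_i^*Z_i|}.$$

The matrices $H_i$ are Hermitian and positive definite, uniformly as $h\to0$. So $T_i$ is an orthogonal sum of two positive multiples of the rotation through $\phi_i$. It is $\theta$-sectorial, and it is $N$-cyclically monotone if $\theta=\pi/N$.

Let $\mathbf T$ be the block diagonal matrix of the $T_i$. Then (6.1) becomes

$$u^{k+1}=(WS_k+\mathbf T)(S_k+\mathbf T)^{-1}u^k.$$

For small $h$ these matrices are all invertible. They converge to $I-L(S+\mathbf T)^{-1}$. Since $T_iX_i=Z_i/h$, the vector $(S+\mathbf T)X=-h^{-1}e^{-\mathrm i\gamma}LX$ is an eigenvector of the limit. Its eigenvalue is $1+he^{\mathrm i\gamma}$, which has modulus greater than one.

Split $u=u_++u_-$ according to the eigenvalues of the limit outside and inside the closed unit disc. In adapted norms, and for all large $k$, the iteration preserves the cone $\|u_+\|\ge\|u_-\|$ and expands $\|u_+\|$ there by a fixed factor. By invertibility, some $u^0=\bar x$ is sent to a nonzero point of this cone at such a time. For these data, $u^k$ and hence $x^k$ grow exponentially. ∎

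**Corollary 6.3.** (Cycle lengths) *If every simple directed cycle of $G$ has length at most $N$, then (6.1) converges for all maximal monotone, $N$-cyclically monotone operators satisfying (2.1).*

*Proof.* The off-diagonal entries of $WS$ form a circulation. So $L$ is a positive combination of Laplacians of simple directed cycles. The Laplacian of a cycle of length $l$ is normal, with eigenvalues $1-e^{2\pi\mathrm ij/l}$. Hence $\varphi\le\pi/2-\pi/N$. (The corresponding bound for eigenvalues is in [KS78].) ∎

## 7. Conclusion

On every strongly connected graph with at least three nodes, the dual function of [Pan18a] has to exist if the algorithm is to work under all admissible schedules and in all dimensions. For a given degree of asynchrony, a bound on the angle of the operators can take its place.

We do not know the best dependence on $K$ in Theorem 4.1. Theorem 5.2 adds coordinates, and it does not decide the case of two nodes or of a fixed dimension. The exact threshold of Theorem 6.1 is proved only when each node keeps at least half of its weight.

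## References

[Asp70] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. 18, Part 1, AMS, 1970.

[BC08] H. H. Bauschke and P. L. Combettes, *A Dykstra-like algorithm for two monotone operators*, Pacific J. Optim. 4 (2008).

[BCS17] N. Bof, R. Carli and L. Schenato, *Average consensus with asynchronous updates and unreliable communication*, IFAC-PapersOnLine 50 (2017).

[Com09] P. L. Combettes, *Iterative construction of the resolvent of a sum of maximal monotone operators*, J. Convex Anal. 16 (2009).

[CZC+20] C. Chen, D. Zhao, W. Chen, S. Z. Khong and L. Qiu, *Phase of nonlinear systems*, arXiv:2012.00692.

[HR79] L. Hurwicz and M. K. Richter, *Ville axioms and consumer theory*, Econometrica 47 (1979).

[KM14] E. Kopecká and V. Müller, *A product of three projections*, Studia Math. 223 (2014).

[KP17] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. 219 (2017).

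[KS78] R. B. Kellogg and A. B. Stephens, *Complex eigenvalues of a non-negative matrix with a specified graph*, Linear Algebra Appl. 20 (1978).

[Mor65] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965).

[MT21] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, arXiv:2108.02897.

[Pan18a] C. H. J. Pang, *A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications*, arXiv:1809.09516.

[Pan18b] C. H. J. Pang, *Linear convergence of a dual optimization formulation for distributed optimization on directed graphs with unreliable communications*, arXiv:1811.11380.

[PQRV12] A. de Pablo, F. Quirós, A. Rodríguez and J. L. Vázquez, *A general fractional porous medium equation*, Comm. Pure Appl. Math. 65 (2012).

[RW98] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.

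[SK00] M. G. Safonov and V. V. Kulkarni, *Zames–Falb multipliers for MIMO nonlinearities*, Internat. J. Robust Nonlinear Control 10 (2000).

[TSS18] Y. Tian, Y. Sun and G. Scutari, *Achieving linear convergence in distributed asynchronous multi-agent optimization*, arXiv:1803.10359.

[WCQ22] D. Wang, W. Chen and L. Qiu, *Synchronization of diverse agents via phase analysis*, arXiv:2211.04261.

[Wic54] R. F. Wick, *Solution of the field problem of the germanium gyrator*, J. Appl. Phys. 25 (1954).

[ZF68] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968).

[ZY19] J. Zhang and K. You, *Fully asynchronous distributed optimization with linear convergence in directed networks*, arXiv:1901.08215.
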